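# The Minimax Cost of Suboptimal Training Experts in Bayesian Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density Bayesian inverse reinforcement learning (KD-BIRL) infers the reward of a test task with the help of training tasks whose rewards are known. We determine how well any method can do this when the dynamics are unknown and the experts are only ε-optimal. Consider linear rewards with Euclidean-bounded weights and features in dimension $q\ge 9$, and $m$ training samples whose rewards the learner may choose adaptively. Once the training and test sample sizes exceed a fixed polynomial in $q/\varepsilon$, the minimax normalized expected value difference is, up to absolute constants,

$$\min\Big\{q\varepsilon,\ \ \varepsilon^{1/3}+\Big(\frac{q}{\log m}\Big)^{1/4}\sqrt\varepsilon,\ \ 1\Big\}.$$

The lower bound holds even if the test expert is exactly optimal. For bounded state rewards on $S$ states, with $S$ large and at least $\varepsilon^{-5}$, the rate with unlimited data is $\min\{(\varepsilon\log S)^{1/3},1\}$. For every $\varepsilon\in(0,1]$, we also give an example in which the exact posterior is $L_1$-consistent but has constant loss.

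## 1 Introduction

Inverse reinforcement learning (IRL) recovers an agent's objective from its behavior. Mandyam et al. (2024) study a setting, motivated by clinical records and cell biology, in which the learner also has demonstrations from earlier tasks with known rewards. Their method, KD-BIRL, uses these tasks to estimate the likelihood, so it needs no model of the dynamics. They give a posterior consistency theorem in the $L_1$ distance between demonstration distributions. Empirically, they measure expected value difference (EVD), the true reward lost by optimizing a draw from the posterior.

The first limitation they list is the assumption of high-quality demonstrations. Real experts fall somewhat short of optimal, and one might hope that a shortfall of ε costs $O(\varepsilon)$ in EVD. There is an obstacle. An expert can ignore an option that improves its own objective only slightly. A planner will take that option, although it may be very poor for the test task.

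In this work, we find the worst-case size of this effect. Our contributions are as follows.

1. For Euclidean feature-based rewards, we prove the rate displayed in the abstract (Theorem 5.2). The lower bound applies to every method, including KD-BIRL. The upper bound uses adaptively chosen training rewards and at least polynomially many samples.
2. For state rewards on sufficiently many states, we find the rate with unlimited data, including its logarithmic factor (Theorem 5.3).
3. We show that $L_1$ consistency does not control EVD (Proposition 5.1). In the Euclidean model, the best EVD that can be guaranteed with probability tending to one has order $\min\{q\varepsilon,1\}$ (Theorem 5.4).

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 describes our estimators, Section 5 states the results, and Section 6 discusses their scope. Proofs are in the appendices.

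## 2 Related Work

**IRL with reward-labeled tasks.** Shah et al. (2019) use tasks with known rewards to learn a biased demonstrator's planner. Mandyam et al. (2024) use them to learn a likelihood. Neither work gives a rate in terms of the demonstrators' suboptimality.

**Imperfect experts.** Hong et al. (2023) and Skalse & Abate (2024) show that a slightly wrong behavior model can cause large reward errors. Our unlimited-data lower bounds hold even when the likelihood is known exactly. Poiani et al. (2024) and Kim et al. (2026) study the sets of rewards consistent with suboptimal demonstrators. Lazzati et al. (2025) point out that a reward compatible with the expert need not induce a good policy. Schlaginhaufen & Kamgarpour (2024) obtain performance guarantees by regularizing the planner. We know of no earlier matching bounds on the loss caused by suboptimal training experts.

**Approximately convex optimization.** The closest rates are those of Risteski & Li (2016), following Belloni et al. (2015). They minimize a convex function whose values are corrupted by ε. Up to logarithms, polynomially many queries achieve error $\min\{q\varepsilon,q^{1/4}\sqrt\varepsilon\}$ and no better. These exponents reappear in our result for polynomial $m$, but the problems differ. Demonstrations supply approximate subgradients, which make minimization easy, whereas our loss concerns the exact subgradient at the output. Also, unlimited queries reduce their error to $O(\varepsilon)$, while ours stops at $\min\{q\varepsilon,\varepsilon^{1/3}\}$.

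From this literature we borrow randomized smoothing, hiding a random direction, and sampling from nearly log-concave densities (Applegate & Kannan, 1991). Matching feature expectations by a mixture follows Abbeel & Ng (2004) and Syed & Schapire (2007). Finding exposed points by maximizing a strictly convex function goes back to Straszewicz (1935). Reward centroids were studied by Lazzati & Metelli (2025).

## 3 Preliminaries

### 3.1 Rewards and expected value difference

We consider finite Markov decision processes (MDPs) with discount $\gamma\in[1/2,1)$ and rewards $\langle w,\phi(s,a)\rangle$, where $w\in W\subset\mathbb R^q$. We write $|\cdot|$ for the Euclidean norm and study two models.

- In the **Euclidean model**, $W$ is the unit ball and $|\phi(s,a)|\le1$.
- In the **tabular model**, there are $q=S$ states, $W=[-1,1]^S$, and $\phi(s,a)$ is the indicator vector of $s$. Rewards are measured in $\ell_\infty$ and features in $\ell_1$.

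A policy's feature expectation is the mean of φ under its normalized discounted occupancy measure. These vectors form a polytope $\mathcal C$. The optimal value $h(w)=\max_{x\in\mathcal C}\langle w,x\rangle$ is convex and 1-Lipschitz.

Let $\mu(w)$ be the feature expectation of the optimal policy for $w$, with ties broken by a fixed, known order on actions. Then $\mu=\nabla h$ almost everywhere. The loss of $\hat w$ under the true reward $w^\star$ is

$$\mathrm{EVD}(\hat w)=h(w^\star)-\langle w^\star,\mu(\hat w)\rangle\in[0,2].$$

This is the usual EVD multiplied by $1-\gamma$. It is invariant under positive scaling of $\hat w$, so we allow any $\hat w\in\mathbb R^q$.

### 3.2 Problem Setting

Fix $\varepsilon\in(0,1]$. An expert is a measurable assignment of a policy to each $w\in W$. Write $p(\cdot\mid w)$ for that policy's occupancy measure and $\mu^e(w)$ for its feature expectation. The expert is **ε-optimal** if

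$$\langle w,\mu^e(w)\rangle\ge h(w)-\varepsilon\qquad\text{for all }w\in W.$$

An instance consists of an MDP, an ε-optimal expert, and a test reward $w^\star\in W$. The learner knows the states, the actions, φ, γ and ε. It does not know the dynamics or the expert.

The learner receives $n$ independent test samples from $p(\cdot\mid w^\star)$. For $j=1,\dots,m$, it then chooses $w_j\in W$ and receives $(s_j,a_j)\sim p(\cdot\mid w_j)$. Training rewards fixed in advance or drawn from a fixed prior are special cases. Finally it outputs a distribution over rewards, from which $\hat w$ is drawn. Define

$$\mathfrak R_{m,n}=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm{EVD}(\hat w),\qquad \mathfrak R_\infty=\lim_{m,n\to\infty}\mathfrak R_{m,n}.$$

Let $\mu^\star=\mu^e(w^\star)$, and let $\hat\mu$ be the average test feature vector. We repeatedly use

$$\mathrm{EVD}(w)\le\varepsilon+\langle w^\star,\mu^\star-\mu(w)\rangle,\qquad f(w):=h(w)-\langle w,\mu^\star\rangle\ge0.\tag{1}$$

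The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 4 Methods

### 4.1 Searching for stable rewards

Our main estimator looks for rewards near which a smoothed value function is almost linear. At such rewards, approximate values determine the average behavior of an exact planner. It then mixes these rewards to match the test expert.

In the Euclidean model, set

$$\theta=\min\Big\{\varepsilon^{1/3},\sqrt{\tfrac{\log m}{2q}}\Big\},\qquad\lambda=\sqrt{\varepsilon/\theta}.$$

Note that $\theta\le\lambda$. We may assume $\lambda\le1$, since otherwise loss $O(\lambda)$ is trivial. Let $Z\sim N(0,\lambda^2I/q)$, and define

$$H(c)=\mathbb E\,h(c+Z),\qquad \Phi_v(c)=H(c)-\frac{|c-v|^2}{2\lambda}.$$

Let $\mathcal N\ni0$ be an ε-net of the ball of radius $\theta\lambda$, with at most $(3/\varepsilon)^q$ points.

**Algorithm 1.** Set $v_1=0$ and $T=\lceil\lambda^{-2}\rceil$. For $t=1,\dots,T$:

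1. Start at $c=v_t$.
2. Estimate $\Phi_{v_t}(c+y)$ for all $y\in\mathcal N$ from one batch of training samples, using Lemma B.1.
3. If some estimate exceeds the one at $y=0$ by more than $13\varepsilon$, move to that $c+y$ and return to step 2. Use at most $\lfloor1/(2\varepsilon)\rfloor+1$ batches in this round.
4. Set $c_t=c$ and $x_t=(c_t-v_t)/\lambda$. Let $v_{t+1}$ be the projection of $v_t+(\hat\mu-x_t)/(3\sqrt T)$ onto $W$.

Output the distribution of $c_t+Z$, with $t$ uniform on $\{1,\dots,T\}$.

### 4.2 A Gibbs distribution

When $q\varepsilon$ is the smallest term in the rate, we instead sample from the density on $W$ proportional to $e^{-\tilde f(w)/\varepsilon}$, where

$$\tilde f(w)=\langle w,\mu^e(w)-\hat\mu\rangle.\tag{2}$$

Training samples provide estimates of $\tilde f$, so no MDP needs to be solved.

### 4.3 Training tasks that cover the reward space

With unlimited data, adaptivity is unnecessary in either model. Divide the training samples evenly over a finite ε-net of $W$. Let $\hat{\mathcal C}$ be the convex hull of the resulting empirical feature means, and let $\hat h$ be its support function.

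As $m,n\to\infty$, these means and $\hat\mu$ are all within ε of their expectations with probability tending to one, uniformly over instances. If $w'$ is a net point within ε of $w\in W$, then $\langle w,\mu^e(w')\rangle\ge h(w)-3\varepsilon$. So on this event,

$$\sup_W|\hat h-h|\le4\varepsilon,\qquad\|\hat\mu-\mu^\star\|\le\varepsilon.\tag{3}$$

The first inequality says that $\hat{\mathcal C}$ and $\mathcal C$ are within Hausdorff distance $4\varepsilon$ in the feature norm. The estimators for Theorems 5.3 and 5.4 use only (3).

## 5 Theoretical Guarantees

We begin with the exact posterior, which KD-BIRL aims to recover as $m\to\infty$.

**Proposition 5.1.** *For every $\varepsilon\in(0,1]$, there is a Euclidean instance with $q=2$, an optimal test expert, and a likelihood smooth in $w$, with the following property. Under the uniform prior, the exact posterior is $L_1$-consistent, yet its mean EVD is $\gamma/4$ for every $n\ge1$.*

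Better likelihood estimation alone therefore cannot provide robustness. Our main result identifies what can be achieved.

**Theorem 5.2.** *There is an absolute constant $C_0$ such that, in the Euclidean model with $q\ge9$ and $m,n\ge(q/\varepsilon)^{C_0}$,*

$$\mathfrak R_{m,n}\asymp\min\Big\{q\varepsilon,\ \varepsilon^{1/3}+\Big(\frac q{\log m}\Big)^{1/4}\sqrt\varepsilon,\ 1\Big\}.$$

*The lower bound holds for all $m\ge2$ and all $n$. It holds even if the test expert is optimal and each task reveals its entire occupancy measure.*

In particular, every method has constant worst-case loss when $\log m\le q\varepsilon^2$. The term involving $m$ falls to $\varepsilon^{1/3}$ only when $\log m$ reaches $q\varepsilon^{2/3}$. With unlimited data, $\mathfrak R_\infty\asymp\min\{q\varepsilon,\varepsilon^{1/3}\}$.

Next we consider one reward parameter per state, as in the small Gridworld experiments for KD-BIRL.

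**Theorem 5.3.** *There is an absolute constant $S_0$ such that, in the tabular model with $S\ge\max\{S_0,\varepsilon^{-5}\}$,*

$$\mathfrak R_\infty\asymp\min\{(\varepsilon\log S)^{1/3},1\}.$$

Both theorems average over the output distribution. Contraction asks for more: almost all the mass must lie on good rewards. This brings back a linear dependence on dimension.

**Theorem 5.4.** *In the Euclidean model with $q\ge9$, some learner has $\mathrm{EVD}(\hat w)\le12q\varepsilon$ with probability tending to one as $m,n\to\infty$, uniformly over instances. For every learner and all $m,n$, some instance has*

$$\Pr\big(\mathrm{EVD}(\hat w)\ge\tfrac16\min\{q\varepsilon,1\}\big)\ge1/q.$$

Theorem 5.2 is proved in Appendices A and B, and Theorem 5.3 in Appendix C. The other two results are proved in Appendix D.

## 6 Discussion

If $\mathcal C$ and $\mu^\star$ were known, we could write $\mu^\star$ as a mixture of vertices and output rewards that expose those vertices. The loss would be at most ε. The amplification we identify comes from learning the environment through imperfect training experts.

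**Limitations** Our results are worst-case over dynamics and experts. The hard instances for Theorems 5.2 and 5.3 have exponentially many actions, some of which the learner never sees demonstrated. The output must belong to the given reward class and is evaluated by exact planning. Our optimal estimators are not Bayes posteriors, and we do not claim that they are computationally efficient.

**Future Work** We leave open the rates for small action sets, for finitely many passively sampled training rewards, and for tabular models with fewer than $\varepsilon^{-5}$ states.

## References

- P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.
- D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.
- A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. *COLT*, 2015.
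- J. Hong, K. Bhatia, and A. Dragan. On the sensitivity of reward inference to misspecified human models. *ICLR*, 2023.
- K. Kim, S. Deshmukh, N. Vlassis, and J. Zhang. Inverse reinforcement learning without an optimal demonstrator: A feasible reward set approach. arXiv:2605.30903, 2026.
- F. Lazzati and A. M. Metelli. Generalizing behavior via inverse reinforcement learning with closed-form reward centroids. arXiv:2509.12010, 2025.
- F. Lazzati, M. Mutti, and A. M. Metelli. Reward compatibility: A framework for inverse RL. arXiv:2501.07996, 2025.
- L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 1993.
- A. Mandyam, D. Li, J. Yao, A. Jones, D. Cai, and B. Engelhardt. KD-BIRL: Kernel density Bayesian inverse reinforcement learning. *TMLR*, 2024. arXiv:2303.06827.
- R. Poiani et al. Inverse reinforcement learning with sub-optimal experts. arXiv:2401.03857, 2024.
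- A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.
- A. Schlaginhaufen and M. Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. *NeurIPS*, 2024.
- R. Shah, N. Gundotra, P. Abbeel, and A. Dragan. On the feasibility of learning, rather than assuming, human biases for reward inference. *ICML*, 2019.
- J. Skalse and A. Abate. Quantifying the sensitivity of inverse reinforcement learning to misspecification. arXiv:2403.06854, 2024.
- S. Straszewicz. Über exponierte Punkte abgeschlossener Punktmengen. *Fundamenta Mathematicae*, 1935.
- U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proof of the lower bound in Theorem 5.2

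All our hard MDPs have a single decision, made at the initial state. Each action has an *outcome* $x$.

- In the Euclidean model, the initial state has zero features and the action leads to an absorbing state with features $x$. The outcome is admissible if $|x|\le1$.
- In the tabular model, the action leads to an absorbing state drawn from $x$. The outcome is admissible if it is a probability vector.

In both models, the values of two actions differ by $\gamma\langle w,x-x'\rangle$. Experts take a fixed action in absorbing states. The instances within each construction, called *worlds*, share the same states, actions and features.

### A.1 A bound for unlimited data

**Lemma A.1.** *In either model, let $V$ be a finite set with a distinguished element $o$. Take maps $x:V\to\mathbb R^q$ and $\sigma_1,\dots,\sigma_J:V\to V$, rewards $w_1,\dots,w_J\in W$, numbers $\Lambda,\ell>0$, and a vector ξ of feature norm at most $\varepsilon/2$. Define*

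$$y_j(A)=x(\sigma_jA)+\xi,\qquad b(A)=x(A)+\Lambda\Big(x(A)-\frac1J\sum_{j}x(\sigma_jA)-\frac\xi2\Big).$$

*Suppose that all $x(A)$, $y_j(A)$ and $b(A)$ are admissible, and that for all $A$ and $j$,*

$$\langle w_j,x(A)-x(o)\rangle\le\frac\varepsilon2,\qquad\langle w_j,y_j(A)-x(o)\rangle\le-\ell,\qquad\langle w_j,b(A)-x(o)\rangle\le-\ell.$$

*Then every learner has mean EVD at least $\gamma\ell/2$ on some instance, even if it knows the whole likelihood.*

*Proof.* World $j$ has test reward $w_j$. It has three actions for each $A$, with outcomes $y_j(A)$, $b(A)$ and $x(A)$. The $x$-actions come last in the tie-breaking order.

On $w_1,\dots,w_J$, the expert chooses $x(o)$. On any other reward it chooses the best $x$- or $b$-action. Each $y$-outcome is within $\varepsilon/2$ of an $x$-outcome, so this expert is ε-optimal in every world. The likelihood and the test distribution do not depend on $j$. Hence neither does the distribution of $\hat w$.

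Fix $\hat w$, and let $A$ maximize $\langle\hat w,x(A)\rangle$. Put

$$g_j=\langle\hat w,x(A)-x(\sigma_jA)\rangle\ge0,\qquad t=\langle\hat w,\xi\rangle.$$

If the average of the $g_j$ is at least $t/2$, then $b(A)$ is at least as good as $x(A)$ under $\hat w$. Otherwise $t>0$, and Markov's inequality gives $g_j\le t$ for at least half of the $j$. For those $j$, the outcome $y_j(A)$ is at least as good as $x(A)$.

In at least half the worlds, the planner therefore chooses a $b$- or $y$-action and loses at least $\gamma\ell$. Averaging over $\hat w$ and $j$ completes the proof. ∎

We apply the lemma with basis vectors $e_0,\dots,e_k$, where

$$k=\min\{q-1,\lceil8\varepsilon^{-2/3}\rceil\}\ge8,\qquad a=\min\Big\{\frac{k\varepsilon}8,\frac1{2\sqrt k}\Big\}.$$

Let $V$ consist of the subsets of $\{1,\dots,k\}$, with $o=\emptyset$ and $\sigma_jA=A\cup\{j\}$. Take

$$x(A)=-a\mathbf 1_A,\qquad w_j=\frac{e_0+e_j}2,\qquad\xi=\frac{4a}ke_0,\qquad\Lambda=J=k.$$

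Then $b(A)=-a\mathbf 1_A+a\mathbf 1_{A^c}-2ae_0$. All outcomes have norm at most $a\sqrt{k+4}\le1$, and $|\xi|\le\varepsilon/2$. The three inner products in the lemma are at most $0$, $-a/4$ and $-a/2$, respectively. In particular, the test expert is optimal. We obtain

$$\mathfrak R_{m,n}\ge\gamma a/8\gtrsim\min\{q\varepsilon,\varepsilon^{1/3}\}.\tag{4}$$

### A.2 Dependence on the training sample size

Put $d=q-1$ and

$$\beta=\sqrt{2\log(12m)/d},\qquad M=\tfrac12\min\{1,\sqrt{\varepsilon/\beta}\}.$$

If $\beta>M$, then either $\beta>1/2$ or $\varepsilon<4\beta^3$. In both cases $\sqrt{\varepsilon/\beta}\lesssim\varepsilon^{1/3}$, so (4) suffices. We now assume $\beta\le M$ and prove $\mathfrak R_{m,n}\gtrsim M$. Together with (4), this gives the claimed lower bound.

**The worlds.** Write $w=(w_0,w')\in\mathbb R\times\mathbb R^d$. Fix a finite set $\mathcal Z$ of unit vectors such that

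$$N(w'):=\max_{z\in\mathcal Z}\langle w',z\rangle\ge|w'|/2\qquad\text{for all }w',$$

and fix a maximizer $z(w')$. We list all outcomes multiplied by four. The *nominal* actions are

$$\text{apex }(0,0),\qquad\text{top }(-\beta,z),\qquad\text{bottom }(-2\beta-M,\,2z),\qquad z\in\mathcal Z.$$

A world is indexed by $u\in\{\pm d^{-1/2}\}^d$ and has test reward $w^\star=(1,u)/2$. The apex and each top action have an additional copy, shifted by $(0,-Mu)$. Whenever $\langle u,z\rangle>\beta$, all three actions indexed by $z$ are redirected to $(0,-Mu)$. Shifted copies come first in the tie-breaking order.

After division by four, all outcomes are admissible. The apex is optimal for $w^\star$. Every bottom, shifted or redirected action loses at least $\gamma M/8$.

**The expert.** Call $w\in W$ *typical for $u$* if

$$\langle u,z(w')\rangle\le\beta,\qquad|\langle u,w'\rangle|\le\beta|w'|.$$

On a typical reward, the expert chooses the best of the apex and the two nominal actions indexed by $z(w')$. This choice does not depend on $u$, and it is not redirected. On other rewards the expert acts optimally. In particular, it chooses the apex at $w^\star$, which is not typical.

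We check ε-optimality for typical $w$, still in units multiplied by four. Let $\tau=\max\{0,N(w')-\beta w_0\}$ be the best apex or top value. Every shifted or redirected action has value at most $\tau+M\beta|w'|$.

- If $|w'|\le16M$, the excess over τ is at most $16M^2\beta\le4\varepsilon$.
- If $|w'|>16M$, the best bottom value exceeds τ by at least
$$N(w')-3\beta-M\ge|w'|/2-4M\ge|w'|/4\ge M\beta|w'|.$$

So the expert is ε-optimal in both cases.

**The loss.** Draw $u$ uniformly. Run the learner with test data from the apex and with the nominal answer to every training query. Its queries and its output are then independent of $u$.

By Hoeffding's inequality, each query is atypical with probability at most $3e^{-d\beta^2/2}=1/(4m)$. By symmetry, $\langle u,\hat w'\rangle\le0$ with probability at least $1/2$. Thus, with probability at least $1/4$, all queries are typical and $\langle u,\hat w'\rangle\le0$.

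On this event, the run coincides with the real run in world $u$ under the same randomness, even if entire occupancy measures are revealed. Also, every shifted copy is at least as good under $\hat w$ as its original. The planner therefore chooses a bottom, shifted or redirected action. Hence $\mathfrak R_{m,n}\ge\gamma M/32$. ∎

## B Proof of the upper bound in Theorem 5.2

### B.1 Analysis of Algorithm 1

**Lemma B.1.** *For $|c|\le3$, a batch of $O(e^{q\theta^2}q\varepsilon^{-2}\log(3/\varepsilon))$ training samples estimates $H(c+y)$ within $6\varepsilon$ for all $y\in\mathcal N$, with failure probability at most $\varepsilon^3/3$.*

*Proof.* Draw $Z$, request the reward $(c+Z)/|c+Z|$, and observe $(s,a)$. For each $y$, form

$$Y_y=\langle c+Z,\phi(s,a)\rangle\exp\Big(\frac q{\lambda^2}\big(\langle y,Z\rangle-|y|^2/2\big)\Big).$$

Let $\tilde h(w)=\langle w,\mu^e(w/|w|)\rangle$, so that $0\le h(w)-\tilde h(w)\le\varepsilon|w|$. Gaussian change of measure gives

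$$\mathbb EY_y=\mathbb E\,\tilde h(c+y+Z),\qquad \mathbb EY_y^2\le e^{q|y|^2/\lambda^2}\,\mathbb E|c+2y+Z|^2\le26e^{q\theta^2}.$$

The bias is at most $\varepsilon\,\mathbb E|c+y+Z|\le5\varepsilon$. By Chebyshev's inequality, an average of $\lceil104e^{q\theta^2}/\varepsilon^2\rceil$ copies is within ε of its mean with probability at least $3/4$. The median of $k$ such averages fails with probability at most $e^{-k/8}$. Take $k=\lceil8\log(3|\mathcal N|/\varepsilon^3)\rceil$, use the same samples for every $y$, and apply a union bound. ∎

The algorithm uses at most $3/\varepsilon^2$ batches. Since $e^{q\theta^2}\le\sqrt m$, it uses at most $m$ samples if $C_0$ is large enough.

**The inner search.** Fix a round and write $v=v_t$. As long as the estimates are accurate, each move increases $\Phi_v$ by more than ε. Since $H$ is 1-Lipschitz,

$$\Phi_v(c)-\Phi_v(v)\le|c-v|-\frac{|c-v|^2}{2\lambda}\le\frac\lambda2.$$

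Thus $|c-v|\le2\lambda$ and $|c|\le3$ throughout, and the stopping test is met within the batch limit. By Lemma B.1, all batches are accurate with probability at least $1-\varepsilon$. We work on this event.

At termination, $\Phi_v(c_t+y)\le\Phi_v(c_t)+25\varepsilon$ for all $y\in\mathcal N$. Let $g_t=\nabla H(c_t)=\mathbb E\,\mu(c_t+Z)$. By convexity,

$$\langle g_t,y\rangle\le H(c_t+y)-H(c_t)\le\langle x_t,y\rangle+\frac{\theta^2\lambda}2+25\varepsilon.$$

We have $|g_t-x_t|\le3$, so passing from the net to the whole ball costs at most $3\varepsilon$. Therefore

$$|g_t-x_t|\le\frac\theta2+\frac{28\varepsilon}{\theta\lambda}\le29\lambda.\tag{5}$$

**The mixture.** The outer loop is online gradient ascent (Zinkevich, 2003), with step $\alpha=1/(3\sqrt T)$ and $|\hat\mu-x_t|\le3$. Summing

$$|v_{t+1}-w^\star|^2\le|v_t-w^\star|^2-2\alpha\langle w^\star-v_t,\hat\mu-x_t\rangle+9\alpha^2$$

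gives $T^{-1}\sum_t\langle w^\star-v_t,\hat\mu-x_t\rangle\le3\lambda$. By (5),

$$\frac1T\sum_t\langle w^\star-v_t,\mu^\star-g_t\rangle\le61\lambda+2|\hat\mu-\mu^\star|.$$

For $w=c_t+Z$, optimality gives $\langle w,\mu^\star-\mu(w)\rangle\le0$. Hence

$$\langle v_t,\mu^\star-g_t\rangle\le2\,\mathbb E|w-v_t|\le6\lambda.$$

Adding these bounds, using (1), and including the failure event, we obtain

$$\mathbb E\,\mathrm{EVD}\le67\lambda+3\varepsilon+2n^{-1/2}\lesssim\varepsilon^{1/3}+(q/\log m)^{1/4}\sqrt\varepsilon.$$

### B.2 The bound $O(q\varepsilon)$

For $n\ge\varepsilon^{-3}$, we have $|\hat\mu-\mu^\star|\le\varepsilon$ except with probability ε. Fix such a $\hat\mu$. Then $|\tilde f-f|\le2\varepsilon$ on $W$. The probability densities $\nu\propto e^{-f/\varepsilon}$ and $\tilde\nu\propto e^{-\tilde f/\varepsilon}$ on $W$ are therefore within a factor $e^4$ of each other.

The Lipschitz field $(w-w^\star)e^{-f(w)/\varepsilon}$ has nonnegative outward flux through the boundary of $W$. The divergence theorem gives $\mathbb E_\nu\langle w-w^\star,\nabla f(w)\rangle\le q\varepsilon$. By (1), almost everywhere,

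$$\langle w-w^\star,\nabla f(w)\rangle=f(w)+\langle w^\star,\mu^\star-\mu(w)\rangle\ge\mathrm{EVD}(w)-\varepsilon.$$

Since EVD is nonnegative, $\mathbb E_{\tilde\nu}\mathrm{EVD}\le e^4(q+1)\varepsilon$.

It remains to sample from $\tilde\nu$ using polynomially many observations. We use two results of Lovász & Simonovits (1993).

- If ν is log-concave on the unit ball and $S_1,S_2,S_3$ is a measurable partition, then $\nu(S_3)\ge\operatorname{dist}(S_1,S_2)\min\{\nu(S_1),\nu(S_2)\}$.
- Suppose a lazy reversible chain has conductance κ, and its initial law is at most $B$ times its stationary law. After $t$ steps, its total variation error is at most $\sqrt B(1-\kappa^2/2)^t$.

Run the lazy Metropolis ball walk for $\tilde\nu$ with radius $\delta=\varepsilon/q$, starting uniformly on $W$. Here $B\le e^{4/\varepsilon}$. Since $f$ is 2-Lipschitz, proposals inside $W$ are accepted with probability at least $e^{-5}$.

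For $w\in W$ and $r\le1/q$, the part of $W$ within distance $r$ of $w$ contains a half-ball of radius $r-r^2$. This is immediate if $|w|\le1/2$. Otherwise take the inward half-ball centered at $w-r^2w/|w|$. Apply this with $r=(1-1/q)\delta$. Proposal balls around two points at distance at most $\delta/q$ then share, inside $W$, at least a fraction $\frac12(1-1/q)^{2q}\ge1/32$ of their volume. So the two transition laws share mass at least $\rho=e^{-5}/64$.

Given a measurable $A\subset W$, let $S_1\subset A$ and $S_2\subset A^c$ be the points that cross to the other side with probability less than $\rho/2$. Let $S_3$ be the rest. Then $\operatorname{dist}(S_1,S_2)\ge\delta/q$, and the stationary flow out of $A$ is at least $\rho\tilde\nu(S_3)/4$. Either $S_3$ contains half the mass of $A$ or of $A^c$, or $S_1$ and $S_2$ each retain half and we apply the first cited result to ν. In both cases,

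$$\tilde\nu(S_3)\gtrsim(\delta/q)\min\{\tilde\nu(A),\tilde\nu(A^c)\}.$$

Thus $\kappa\gtrsim\varepsilon/q^2$, and $t=O(q^4\varepsilon^{-3})$ steps give total variation error at most ε.

At each step, estimate the two required values of $\tilde f$ from $\lceil t^2\varepsilon^{-4}\rceil$ fresh samples each. The acceptance probability is $1/\varepsilon$-Lipschitz in their difference. The estimated and exact chains can therefore be coupled to disagree with probability at most $2\varepsilon$. The total sample size is polynomial in $q/\varepsilon$, and the mean EVD is $O(q\varepsilon)$.

Taking the best of this bound, Appendix B.1, and $\mathrm{EVD}\le2$ proves the theorem. ∎

## C Proof of Theorem 5.3

### C.1 Upper bound

Assume (3). Put $L=\log(1+S)$ and $\lambda=(64\varepsilon L)^{1/3}$. We may assume $\lambda\le1$. On the simplex, define

$$\psi(x)=\frac1L\sum_s\int_0^{x_s}\log(1+St)\,dt.$$

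Then $0\le\psi\le1$ and $\|\nabla\psi\|_\infty\le1$. Cauchy–Schwarz gives $\sum_s\Delta_s^2/(x_s+1/S)\ge\|\Delta\|_1^2/2$, so

$$\psi(y)\ge\psi(x)+\langle\nabla\psi(x),y-x\rangle+\frac{\|y-x\|_1^2}{4L}.$$

For $v\in W$, let $x_v$ be a vertex of $\hat{\mathcal C}$ maximizing the convex function $\langle v,x\rangle+\lambda\psi(x)$. Set $w_v=v+\lambda\nabla\psi(x_v)$, so that $\|w_v\|_\infty\le2$. For every $y\in\hat{\mathcal C}$,

$$\langle w_v,x_v-y\rangle\ge\frac{\lambda\|y-x_v\|_1^2}{4L}.$$

Choose $y\in\hat{\mathcal C}$ within $4\varepsilon$ of $\mu(w_v)$. Since $x_v$ is within $4\varepsilon$ of $\mathcal C$, the left side is at most $16\varepsilon$. Hence

$$\|\mu(w_v)-x_v\|_1\le\lambda+4\varepsilon.$$

Also, $\langle v,x_v\rangle\ge\hat h(v)-\lambda$ for all $v\in W$. By separation, every point of $\hat{\mathcal C}$ is within λ of the convex hull of the $x_v$. Choose a mixture of the $x_v$ within $\lambda+5\varepsilon$ of $\hat\mu$, and output the rewards $w_v$ with the same probabilities. By (1), the mean EVD is at most $2\lambda+11\varepsilon$.

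### C.2 Lower bound

Set

$$M=\min\{(\varepsilon\log S)^{1/3}/10,\ 1/4\},\qquad T=\lceil10M/\varepsilon\rceil+24,\qquad J=\lceil2T^2\log(8S)\rceil.$$

**A family of distributions.** We construct sign vectors $u_1,\dots,u_J$ and distributions $P_A$ on $S-3$ states, indexed by $A\subset\{1,\dots,J\}$ with $|A|\le T$, such that

$$\big|\langle u_j,P_A\rangle+M\mathbf 1\{j\in A\}\big|\le M/T,\tag{6}$$

$$\frac1J\sum_jP_{A\cup\{j\}}\le(1+2/T)P_A\quad\text{pointwise, when }|A|<T.\tag{7}$$

Let $\eta=M/(8T)$ and $B=e^{M^2T}/\eta$. For ω uniform on $\{\pm1\}^J$, put

$$p_A(\omega)=\prod_{j\in A}(1-M\omega_j),\qquad F_A=\min\{p_A,B\}.$$

We have $\mathbb Ep_A=1$ and $\mathbb E[\omega_jp_A]=-M\mathbf 1\{j\in A\}$. Truncation changes each expectation by at most $\mathbb Ep_A^2/B\le\eta$.

Assign an independent ω to each of the $S-3$ states. Consider the functions $F_A$ and $\omega_jF_A$, of which there are at most $(J+1)^{T+1}$. By Hoeffding's inequality, their empirical means are all within η of their expectations, except with probability

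$$2(J+1)^{T+1}\exp\big(-(S-3)\eta^4e^{-2M^2T}/2\big).$$

Since $\varepsilon\ge S^{-1/5}$, our parameters satisfy

$$\eta\gtrsim\varepsilon\ge S^{-1/5},\qquad M^2T\le0.01\log S+2,\qquad T\lesssim S^{2/15}(\log S)^{1/3}.$$

The failure probability is thus at most $\exp(O(S^{2/15}\log^2S)-\Omega(S^{0.18}))$, which is below $1/2$ for $S\ge S_0$. A second application of Hoeffding's inequality shows that every assigned ω has $|J^{-1}\sum_j\omega_j|\le1/T$, except with probability $1/4$. Fix an assignment with both properties.

Let $u_j$ record the coordinate $\omega_j$ at each state, and let $P_A$ be proportional to $F_A$. The empirical mean of $F_A$ lies in $[1-2\eta,1+2\eta]$. The left side of (6) is therefore at most $2\eta(1+M)/(1-2\eta)\le M/T$.

At each state,

$$\frac1J\sum_jp_{A\cup\{j\}}=p_A\Big(1-\frac MJ\sum_{j\notin A}\omega_j\Big)\le(1+2M/T)p_A.$$

Truncation is concave and increasing, so the final inequality also holds with $F$ in place of $p$. Normalization costs a factor of at most $1+5\eta$. Since $(1+2M/T)(1+5\eta)\le1+2/T$, this proves (7).

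**Applying Lemma A.1.** The remaining three states are the initial state and two absorbing states, $+$ and $-$. Let $V$ consist of tuples $\mathbf A=(A_1,\dots,A_T)$ with $|A_t|\le t$. Let $o$ be the tuple of empty sets. Define

$$\sigma_j\mathbf A=(\{j\},A_1\cup\{j\},\dots,A_{T-1}\cup\{j\}),\qquad v(\mathbf A)=\frac1T\sum_tP_{A_t},$$

$$x(\mathbf A)=\frac{\delta_++\delta_-+P_\emptyset+v(\mathbf A)}4,\qquad\xi=\frac{5M}{2T}(\delta_+-\delta_-),\qquad\Lambda=\frac T2.$$

Then $\|\xi\|_1=5M/T\le\varepsilon/2$, and all $x$- and $y$-outcomes are probability vectors.

Write $D=v(\mathbf A)-J^{-1}\sum_jv(\sigma_j\mathbf A)$. Its entries sum to zero. By (7),

$$D\ge v(\mathbf A)-\Big(1+\frac2T\Big)\Big(v(\mathbf A)+\frac{P_\emptyset}T\Big)\ge-\frac2T\big(v(\mathbf A)+P_\emptyset\big).$$

It follows that

$$b(\mathbf A)=x(\mathbf A)+\frac T8D-\frac{5M}8(\delta_+-\delta_-)$$

is also a probability vector.

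Let $w_j$ equal $u_j$ on the first $S-3$ states, $1$ at the state $+$, and $0$ elsewhere. The fraction of sets in a tuple that contain $j$ equals one after applying $\sigma_j$. It does not increase under $\sigma_i$ for $i\ne j$. Hence (6) gives $\langle u_j,D\rangle\le M/J+2M/T\le3M/T$, and

$$\begin{aligned}
\langle w_j,x(\mathbf A)-x(o)\rangle&\le M/(2T)\le\varepsilon/2,\\
\langle w_j,y_j(\mathbf A)-x(o)\rangle&\le-M/4+3M/T\le-M/8,\\
\langle w_j,b(\mathbf A)-x(o)\rangle&\le M/(2T)+3M/8-5M/8\le-M/8.
\end{aligned}$$

Lemma A.1 gives $\mathfrak R_\infty\ge\gamma M/16$. ∎

## D Proofs of Theorem 5.4 and Proposition 5.1

*Proof of Theorem 5.4.* Assume (3), and let

$$G=\{w\in W:\hat h(w)-\langle w,\hat\mu\rangle\le6\varepsilon\}.$$

This compact convex set contains $w^\star$, and $f\le11\varepsilon$ on it. Output its centroid $c$, taken within its affine hull. The classical Minkowski–Radon inclusion $-(G-c)\subset q(G-c)$ shows that $c'=c+(c-w^\star)/q$ belongs to $G$. Thus

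$$11\varepsilon\ge f(c')\ge\langle c',\mu(c)-\mu^\star\rangle=\Big(1+\frac1q\Big)f(c)+\frac1q\langle w^\star,\mu^\star-\mu(c)\rangle.$$

By (1), $\mathrm{EVD}(c)\le12q\varepsilon$.

For the lower bound, put $k=q-1$, $\bar e=k^{-1}\sum_{i=1}^ke_i$ and $\alpha=\min\{1,k\varepsilon\}$. World $j\in\{1,\dots,k\}$ has test reward $(e_0-e_j)/2$. Its outcomes, in tie-breaking order, are

$$z_j=\alpha(e_j-\bar e),\qquad y_i=e_i-\bar e-e_0/k\quad(1\le i\le k),\qquad0.$$

The expert chooses the best of $0,y_1,\dots,y_k$, preferring $0$ on ties. It is ε-optimal because $|z_j-\alpha y_j|\le\varepsilon$. It chooses $0$ on every test reward, so the data do not depend on $j$.

Given $\hat w$, let $j$ be the first index maximizing $\hat w_j$ over $1,\dots,k$. Then $\langle\hat w,z_j\rangle\ge0$, and $y_j$ is the first best $y$-action. In world $j$, the planner chooses $z_j$ or $y_j$ and loses at least

$$\gamma\alpha(1-1/k)/2\ge\tfrac16\min\{q\varepsilon,1\}.$$

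Some index $j$ occurs with probability at least $1/k$. ∎

*Proof of Proposition 5.1.* Take four actions leading to distinct absorbing states, with outcomes $0,0,-e_1,-e_2$. Let $w^\star=(1/2,1/2)$ and $w^\circ=(-\varepsilon/4,1/2)$. Choose a smooth $\chi:\mathbb R^2\to[0,1]$ with $\chi(0)=1$, supported in the disc of radius $\varepsilon/8$.

The expert takes the first action with probability $\chi(w-w^\star)+\chi(w-w^\circ)$. Otherwise it uses a softmax with temperature $\varepsilon/\log3$ over the other three actions. The softmax loses at most ε, and so does the first action wherever it is used. The expert is therefore smooth and ε-optimal, and it is optimal at $w^\star$.

Every test sample comes from the first action. The posterior is proportional to

$$\chi(w-w^\star)^n+\chi(w-w^\circ)^n.$$

It concentrates where the first action has probability near one, so it is $L_1$-consistent. For every $n\ge1$, however, each of the two discs has posterior mass $1/2$. On the disc around $w^\star$ the loss is zero. On the disc around $w^\circ$, the unique optimal outcome is $-e_1$, which loses $\gamma/2$. ∎
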